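# Decentralized Dynamic Optimization Without a Common Clock

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networked agents track the minimizer of a sum of time-varying costs, using clocks with unknown offsets and links with unknown bounded delays. Each cost is a smooth strongly convex function plus a convex Lipschitz function, and the optimal point and optimal local gradients drift at bounded rates. We determine the minimax tracking error up to absolute constants for every connected graph, every agent, and every dimension of at least two. No limit is placed on computation, memory, or message size. With a common clock the error is at most the drift of the optimum during one crossing of the network. Without one it also grows with the square root of the condition number, with the drift of the optimal gradients, and with the nonsmooth term. For smooth costs in dimension at least the number of agents, tracking is asymptotically equivalent to clock synchronization: as the condition number grows, the normalized minimax tracking error converges to the minimax synchronization error. Finally, the dynamic alternating direction method of multipliers (ADMM) of Ling and Ribeiro, with a suitable penalty, is within a constant factor of the best of all algorithms in time- and network-averaged error. This holds for equal delay bounds on grids, tori, hypercubes, and graphs of bounded condition number.**

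***Index Terms*—ADMM, clock synchronization, decentralized dynamic optimization, minimax lower bounds.**

## I. Introduction

A network of $n$ agents is to follow the solution $x^*(t)\in\mathbb R^p$ of

$$\min_x\ \sum_{i=1}^n f_i^t(x), \tag{1}$$

where the convex function $f_i^t$ is observed by agent $i$ alone. Placing the same time $t$ on all $n$ functions presumes that the agents can tell which of their observations were simultaneous. When link delays are unknown, they cannot. This paper determines the resulting loss in accuracy.

Ling and Ribeiro [1] solve (1) with one ADMM iteration per sample. They bound its error in terms of the condition number $\kappa$ of the costs, the condition number $\chi$ of the graph, the drift $\sigma$ of the optimal point, and the drift $\zeta$ of the optimal local gradients. Related guarantees are known for diffusion and gradient tracking [2], random curvature [3], and prediction-correction methods [4]. Such bounds leave open which quantities belong to the problem and which to the method. The closest lower bounds are of order $\sqrt\kappa\,\sigma$ for centralized tracking [5] and $\sqrt{\kappa\chi}$ rounds for static decentralized optimization [6]; see also [7]. They confine the iterates to certain linear spans and use high or infinite dimension. With a common clock some such restriction is unavoidable. The agents could flood their functions and achieve error $\sigma D$, where $D$ is the time needed to cross the network, whatever the values of $\kappa$ and $\zeta$.

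The dependence of distributed tracking on synchronous sampling is named as an open problem in [8]. Upper bounds exist for delayed fixed-point iterations [9] and for quadratic programs whose blocks are sampled at different times [10]. In our setting the agents may observe their costs continuously, so gaps between samples play no role. The obstacle is the offset between clocks, which is harmless in static optimization [11]. That offsets cannot be fully identified is classical [12]–[14], and we borrow the shifting argument of that literature. Our contribution is to find how (1) converts this uncertainty into tracking error. For example, take smooth costs with strong convexity constant $m$, dimension $p\ge2$, and a grid whose link delays lie in $[0,\tau]$. The minimax network-averaged error is then of order

$$\tau\sqrt\chi\,\big(\sqrt\kappa\,\sigma+\zeta/m\big). \tag{2}$$

All four quantities of [1] are therefore intrinsic. The factor $\sqrt{\kappa\chi}$ appears for quadratics in the plane, with no restriction on the algorithm.

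We first describe the timing model and how the ADMM runs in it (Section II). Under bounded curvature and drift assumptions, we determine the minimax error on every graph for $p\ge2$ (Theorem 1 in Section III). For smooth costs and $p\ge n$, its leading coefficient as $\kappa\to\infty$ is exactly $\sigma/2$ times the minimax clock synchronization error (Theorem 2). We then analyze the ADMM, allowing nonsmooth costs (Theorem 3 in Section IV), and give a condition on the graph under which it is optimal (Corollary 1). Particular networks are worked out in Section V, and Section VI concludes.

*Notation:* For scalars or vectors $v_1,\dots,v_n$, let $\langle v\rangle=\frac1n\sum_jv_j$ and $\operatorname{sd}(v)=\langle\|v-\langle v\rangle\|^2\rangle^{1/2}$. Products inside $\langle\cdot\rangle$ are taken agent by agent. For $\delta\in\mathbb R^n$, let $\operatorname{osc}(\delta)=\max_j\delta_j-\min_j\delta_j$ and $\operatorname{mad}(\delta)=\min_t\langle|\delta-t|\rangle$; any median attains this minimum. Semicolons stack vectors, and $\dagger$ denotes the pseudoinverse.

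## II. Problem Formulation and Algorithm Design

The network is a connected undirected graph with $n\ge2$ nodes and edge set $\mathcal E$. Agent $i$ has neighbors $\mathcal N_i$ and degree $d_i$. A message on edge $ij$ takes an unknown time in $[0,\tau_{ij}]$, where $\tau_{ij}>0$. This delay may depend on the direction and the sending time. Let $\ell(i,j)$ be the shortest-path distance for the lengths $\tau_{ij}$, let $D$ be the diameter, and let $\ell_i=\frac1n\sum_j\ell(i,j)$. Define

$$\mathcal L=\{\delta\in\mathbb R^n:\ |\delta_i-\delta_j|\le\tau_{ij}\text{ for all }ij\in\mathcal E\}.$$

At real time $t$ the clock of agent $i$ reads $a=t-s_i$, and the agent starts at reading zero. The offset vector $s$ is unknown and lies in $\mathcal L$, as it does when a start signal is flooded. A message that arrives before its recipient starts is held until then.

An *algorithm* is any causal rule by which agent $i$ produces messages and an estimate $\hat x_i(a)$. The rule may use the clock reading, the entire functions observed so far, and the messages received, all labeled by the agent's own clock. It may also use shared randomness, the graph, and all problem constants. Costs and estimates are taken to be measurable in time. The error of agent $i$ is

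$$\limsup_{T\to\infty}\Big(\frac1T\int_0^T\mathbb E\|\hat x_i(a)-x^*(a+s_i)\|^2\,da\Big)^{1/2}. \tag{3}$$

The *network error* is (3) with the integrand averaged over $i$.

The recursion of [1] runs in this model without modification. Put $h=2\max\tau_{ij}$ and let agent $i$ take its $k$th step at real time $t_i(k)=s_i+kh$. A message from step $k$ of neighbor $j$ arrives by $s_j+kh+\tau_{ij}\le t_i(k+1)$, in time to be used. Distant agents may be many steps apart at a given instant, and a single iteration combines costs observed at different times.

**Algorithm 1: Dynamic ADMM of [1] at agent $i$, driven by its own clock**

**Require:** Penalty $c>0$, $\phi_i(-1)=0$, and $x_j(0)=0$ for $j\in\mathcal N_i\cup\{i\}$.

1: **for** $k=1,2,\dots$, when the clock reads $kh$, **do**

2: Set $\phi_i(k-1)=\phi_i(k-2)+c\sum_{j\in\mathcal N_i}[x_i(k-1)-x_j(k-1)]$.

3: Observe the current cost and find $x_i(k)$ from
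$$\partial f_i^{t_i(k)}(x_i(k))+2cd_ix_i(k)\ \ni\ c\sum_{j\in\mathcal N_i}[x_i(k-1)+x_j(k-1)]-\phi_i(k-1).$$

4: Send $x_i(k)$ to the neighbors and use it as the estimate until the next step.

5: **end for**

## III. Minimax Analysis

The following assumptions hold throughout the paper.

**Assumption 1 (Costs):** For all $i$ and $t\in\mathbb R$, $f_i^t=F_i^t+\psi_i^t$. The function $F_i^t$ is $m$-strongly convex with $M$-Lipschitz gradient, and $\psi_i^t$ is convex and $G$-Lipschitz. We write $\kappa=M/m$.

**Assumption 2 (Drifts):** The trajectory $x^*(t)$ is $\sigma$-Lipschitz. There are subgradients $g_i^*(t)\in\partial f_i^t(x^*(t))$ with $\sum_ig_i^*(t)=0$ such that $g_i^*$ is $\zeta_i$-Lipschitz and $\frac1n\sum_i\zeta_i^2\le\zeta^2$.

For $G=0$ these are the hypotheses of [1] in continuous time, with the gradient drift bounded agent by agent. The Hessians may change arbitrarily. Let $E_i$ be the infimum over algorithms of the supremum of (3) over admissible costs, offsets, and delays. Define $\bar E$ in the same way for the network error.

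The graph enters through the constants

$$S_\kappa=\max\big\{\langle w\delta\rangle:\ \delta\in\mathcal L,\ \langle w\rangle=0,\ \langle w^2\rangle\le1,\ |w_j|\le\sqrt\kappa\ \text{for all }j\big\}. \tag{4}$$

They are nondecreasing in $\kappa$, from $S_1=\max_{\mathcal L}\operatorname{mad}(\delta)$ to $S:=\max_{\mathcal L}\operatorname{sd}(\delta)$. The first two constraints on $w$ imply $w_j^2\le n-1$, so $S_\kappa=S$ for $\kappa\ge n-1$. For unit edge lengths, $S^2$ is the spread constant of Alon, Boppana, and Spencer [15]. Dividing $w$ by $\sqrt\kappa$ and using $\operatorname{mad}(\delta)\le\langle|\delta-\delta_i|\rangle$ gives

$$S_\kappa/\sqrt\kappa\le S_1\le\min\{\ell_i,S\}. \tag{5}$$

For the nonsmooth term define

$$S_{\rm ns}=\max\{\operatorname{mad}(\delta):\ \delta\in\mathcal L,\ m\sigma\operatorname{osc}(\delta)^2\le G\operatorname{mad}(\delta)\},\qquad \rho=\sqrt{G\sigma S_{\rm ns}/m}. \tag{6}$$

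We have $S_{\rm ns}\le S_1$, with equality when $m\sigma D^2\le GS_1$.

The analysis rests on three lemmas. The first is the shifting argument of [12], [13], applied to costs.

**Lemma 1:** Let $\delta\in\mathcal L$ and prescribe each agent's cost as a function of its clock reading. Suppose that both choices $s=\pm\delta/2$ give admissible problems, with solutions $x^*_\pm$, and that
$$\Delta_i=x_+^*(a+\delta_i/2)-x_-^*(a-\delta_i/2)$$
does not depend on $a$. Then $E_i\ge\|\Delta_i\|/2$ and $\bar E\ge\langle\|\Delta\|^2\rangle^{1/2}/2$.

*Proof:* Give each message from $i$ to $j$ the delay $\tau_{ij}/2+s_j-s_i\in[0,\tau_{ij}]$. For either sign, a message sent at reading $a$ arrives at reading $a+\tau_{ij}/2$. For a fixed random seed, every agent therefore has the same history and the same estimates in both executions. Apply $\|x-u\|^2+\|x-v\|^2\ge\|u-v\|^2/2$ to the two targets and average. ∎

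The second lemma constructs quadratics whose minimizer displays the clock offsets in magnified form. Write $v_0=[1;0;\dots;0]\in\mathbb R^p$.

**Lemma 2:** Let $1\le q<p$, and let $w_1,\dots,w_n\in\mathbb R^q$ satisfy $\langle w\rangle=0$ and $\langle ww^T\rangle=\nu I$. Let $b,\theta,\xi\ge0$ satisfy $q\nu\xi^2\le\zeta^2$ and $b(1+\theta^2\|w_i\|^2)\le M-m$ for all $i$. Put $v_i=[1;\theta w_i;0]$ and $H_i=mI+bv_iv_i^T$. Let the cost of agent $i$ at reading $a$ be

$$\tfrac12(x-\sigma av_0)^TH_i(x-\sigma av_0)-a\xi\,[0;w_i;0]^Tx. \tag{7}$$

For every offset vector $s$ this problem is admissible, and

$$x^*(t)=\big[\sigma(t-\langle s\rangle);\ -K\langle sw\rangle;\ 0\big],\qquad K=\frac{\sigma b\theta+\xi}{m+b\theta^2\nu}. \tag{8}$$

*Proof:* We have $mI\preceq H_i\preceq MI$, $H_iv_0=[m+b;b\theta w_i;0]$, and $\langle H\rangle=\operatorname{diag}(m+b,(m+b\theta^2\nu)I,mI)$. With $a=t-s_i$, the optimality condition is
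$$\langle H\rangle(x-\sigma tv_0)=-\big[\sigma(m+b)\langle s\rangle;\ (\sigma b\theta+\xi)\langle sw\rangle;\ 0\big].$$
This gives (8), so $x^*$ has speed $\sigma$. Since $x^*(t)-\sigma(t-s_i)v_0$ is constant, $g_i^*$ has speed $\xi\|w_i\|$. The mean square of these speeds is $q\nu\xi^2\le\zeta^2$. ∎

Each agent in (7) sees a narrow valley moving along the first axis, and the valleys are slightly tilted against one another. A timing error displaces them along that axis. Because they are nearly parallel, their crossing point moves much farther in the perpendicular direction.

The third lemma limits this magnification for arbitrary costs. For $k\le\kappa$ put

$$\Lambda_k=\frac12\Big(\frac\zeta m+\sqrt{\frac{\zeta^2}{m^2}+(\kappa-k)\sigma^2}\Big). \tag{9}$$

**Lemma 3:** Let $\mathbf t=(t_1,\dots,t_n)$ and let $\hat x$ minimize $\sum_jf_j^{t_j}$.

(a) If $G=0$, then $\big\|\hat x-\frac1n\sum_jx^*(t_j)\big\|\le\Lambda_1\operatorname{sd}(\mathbf t)$.

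(b) If $\mathbf t\in\mathcal L$ and $t_0$ is a median of $\mathbf t$, then
$$\|\hat x-x^*(t_0)\|\le2\sigma S_1+12\sqrt\kappa\,\sigma S_\kappa+2\zeta S/m+8\rho.$$

*Proof:* See Appendix A. ∎

These lemmas determine the minimax error.

**Theorem 1:** Let Assumptions 1 and 2 hold, let $p\ge2$, and define

$$\Psi=\sqrt\kappa\,\sigma S_\kappa+\frac{\zeta S}{m}+\sqrt{\frac{G\sigma S_{\rm ns}}{m}}. \tag{10}$$

For every connected graph, all delay bounds $\tau_{ij}$, and every agent $i$,

$$\tfrac1{14}(\sigma\ell_i+\Psi)\ \le\ E_i\ \le\ 12(\sigma\ell_i+\Psi). \tag{11}$$

Moreover, $\bar E\ge\Psi/12$. The lower bounds hold even if the delays are constant in time.

*Proof:* See Appendix B. ∎

The proof of the upper bound controls the error at all large times. Hence (11) also holds when the time average in (3) is replaced by a limit superior.

The contrast with a common clock is sharpest when one drift vanishes. Suppose that $G=\zeta=0$ and the offsets are known. One joint solution of (1) reveals the constant vectors $g_i^*$. Thereafter each agent finds $x^*(t)$ exactly by solving $\nabla f_i^t(x)=g_i^*$. With unknown offsets, the minimax error for the same costs is at least $\sqrt\kappa\,\sigma S_\kappa/14$. Likewise, if $\sigma=0$, the optimum never moves and a common clock gives zero error. Without one the error is of order $\zeta S/m$.

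We next show that the connection with clocks does not depend on adversarial delays. A *timing model* $\mathcal T$ is any nonempty family of pairs, each consisting of an offset vector $s\in\mathcal L$ and a probability law for the delays. Delays are functions of the directed link and the sending time, lie in $[0,\tau_{ij}]$, and are independent of the algorithm's randomness. This covers known latencies with small uncertainty, random jitter, and networks in which some agents share a clock.

Let $E_i(\mathcal T)$ be the minimax tracking error in this model. Let $C_i(\mathcal T)$ be the minimax *synchronization error*. In that problem the agents exchange messages but observe no costs, agent $i$ outputs an estimate $\hat s(a)\in\mathbb R^n$, and the integrand in (3) is $\mathbb E\operatorname{sd}(\hat s(a)-s)^2$.

**Theorem 2:** Let Assumptions 1 and 2 hold with $G=0$. For every timing model,

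$$E_i(\mathcal T)\le\Lambda_1C_i(\mathcal T)+6\sigma D. \tag{12}$$

If $p\ge n$ and $\kappa>n$, then also $E_i(\mathcal T)\ge\frac\sigma2\sqrt{\kappa-n}\;C_i(\mathcal T)$. Consequently, for $p\ge n$ and with all other parameters fixed,

$$\lim_{M\to\infty}\frac{E_i(\mathcal T)}{\sqrt\kappa}=\frac\sigma2\,C_i(\mathcal T). \tag{13}$$

*Proof:* See Appendix C. ∎

*Remark 1:* The condition $p\ge2$ in Theorem 1 is necessary. For $p=1$, suppose that $\hat x$ lies at distance $r$ outside the interval spanned by the $x^*(t_j)$. All the $y_j$ of Appendix A then have the same sign and magnitude at least $mr$, so (20) gives $r\le\zeta\operatorname{sd}(\mathbf t)/m$. The algorithm of Appendix B thus achieves $E_i\le\sigma D+\zeta S/m$, independently of $\kappa$ and $G$.

*Remark 2:* The costs (7) are perfectly predictable, so prediction cannot improve their lower bounds. If $\sigma,\zeta>0$, their unbounded growth is also inessential. Replace $a$ by $T\sin(a/T)$. The drift bounds are exceeded by $O(1/T)$, which scaling the sinusoid by $1-o(1)$ removes. The gap in Lemma 1 becomes $\Delta_i\cos(a/T)+o(1)$. As $T\to\infty$, the same bounds follow for periodic data up to a factor $\sqrt2$.

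## IV. Convergence Analysis of the Dynamic ADMM

The algorithms behind Theorems 1 and 2 transmit whole functions. Algorithm 1 transmits one vector per step, and we now compare its error with Theorem 1.

Let $B$ and $U$ be the signed and unsigned incidence matrices, with one row per edge, acting blockwise on $\mathbb R^{np}$. Let $\gamma$ be the smallest nonzero eigenvalue of $B^TB$ and $\Gamma$ the largest eigenvalue of $U^TU$. The graph condition number of [1] is $\chi=\Gamma/\gamma\ge1$. Testing $U^TU$ on a constant vector gives $|\mathcal E|\le n\Gamma/4$. For a parameter $Z\ge\sqrt{mM}$ set

$$c=\frac Z{\sqrt{\Gamma\gamma}},\qquad \mu=\frac m{4Z\sqrt\chi},\qquad R=h\sqrt\chi. \tag{14}$$

The analysis in [1] uses a weighted Euclidean norm and obtains a contraction parameter of order $1/(\chi+\kappa\sqrt\chi)$. Square-root improvements are known in the graph parameter for quadratic consensus [16] and in $\kappa$ [17]. We need both at once, in a form that tolerates skewed sampling. Following the cross-term device of hypocoercivity [18] and primal-dual dynamics [19], define for $u=[z;\alpha]$

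$$V(u)=\|u\|^2+\frac\mu2\,z^TUB^\dagger\alpha.$$

Since $\|UB^\dagger\|\le\sqrt\chi$ and $\mu\sqrt\chi\le1/4$, we have $\frac{15}{16}\|u\|^2\le V(u)\le\frac{17}{16}\|u\|^2$.

**Lemma 4:** Let $u=[z;\alpha]$ with $\alpha$ in the range of $B$. Suppose that $u^+=[z^+;\alpha^+]$, vectors $e,y\in\mathbb R^{np}$, and $\varepsilon\ge0$ satisfy

$$z^+=Ue,\qquad \alpha^+=\alpha+Be,\qquad y+cB^T\alpha^++cU^T(z^+-z)=0, \tag{15}$$

$$y^Te\ge\frac m4\Big(\|e\|^2+\frac{\|y\|^2}{Z^2}-n\varepsilon^2\Big). \tag{16}$$

Then

$$(1+\mu/5)V(u^+)+\mu\Gamma\|e\|^2\le V(u)+2\mu n\Gamma\varepsilon^2. \tag{17}$$

*Proof:* See Appendix D. ∎

To apply the lemma, we compare each agent with the optimum at its own sampling instant. Drift and clock offsets then act as bounded perturbations of (15).

**Theorem 3:** Let Assumptions 1 and 2 hold. On every connected graph and for every $Z\ge\sqrt{mM}$, Algorithm 1 with the penalty (14) has network error at most

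$$13R\,\frac{Z\sigma+\zeta}m+\frac{4G}Z. \tag{18}$$

For $\sigma>0$, the choice $Z=\max\{\sqrt{mM},\sqrt{mG/(R\sigma)}\}$ gives network error at most

$$13R\Big(\sqrt\kappa\,\sigma+\frac\zeta m\Big)+17\sqrt{\frac{G\sigma R}m}. \tag{19}$$

*Proof:* See Appendix E. ∎

For smooth costs the penalty is $c=\sqrt{mM/(\Gamma\gamma)}$, which requires no knowledge of the drifts. The bound (19) has the form of (10), with $R$ in place of each spread constant.

**Corollary 1:** Let $p\ge2$ and $\sigma>0$, and suppose that $S_1\ge\epsilon_0R$ for some $\epsilon_0>0$. With the penalty used in (19), the network error of Algorithm 1 is at most $C\bar E$, where $C$ depends only on $\epsilon_0$.

*Proof:* Since $S\ge S_\kappa\ge\epsilon_0R$, the first term of (19) is at most $13\Psi/\epsilon_0$.

For the second term, take a mean-zero $\delta$ attaining $S_1$. It satisfies $\langle\delta^2\rangle\le|\mathcal E|h^2/(n\gamma)\le R^2$. Clip its entries at $\pm R/\epsilon_0$. Since $(|x|-b)_+\le x^2/(4b)$, the clipped vector has $\operatorname{mad}\ge\epsilon_0R/2$. It lies in $\mathcal L$ and has $\operatorname{osc}\le2R/\epsilon_0$. If it is feasible in (6), then $S_{\rm ns}\ge\epsilon_0R/2$. Otherwise $G\le8m\sigma R/\epsilon_0^3$, and so $\sqrt{G\sigma R/m}\le3\epsilon_0^{-3/2}\sigma R$.

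In both cases (19) is at most $\Psi$ times a function of $\epsilon_0$. Theorem 1 gives $\Psi\le12\bar E$. ∎

## V. Examples

Throughout this section all delay bounds equal $\tau$ and $p\ge2$.

### A. Grids, Tori, and Hypercubes

Consider the grid or torus of side $N$ in $d$ dimensions. Here $\Gamma\le4d$ and $\gamma\ge4/N^2$, so $R\le2\tau N\sqrt d$.

Let $\delta_j=\ell(o,j)$, where $o$ is a corner of the grid or any node of the torus. For independent uniform nodes $j,l$, the variable $X=\delta_j-\delta_l$ is a sum of $d$ independent symmetric terms. Each is bounded by $\tau N$ and has variance of order $\tau^2N^2$. Thus $\mathbb EX^2$ is of order $d\tau^2N^2$ and $\mathbb EX^4=O(d^2\tau^4N^4)$. By Hölder's inequality,
$$2S_1\ge\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}=\Omega(\tau N\sqrt d).$$
Corollary 1 applies with $\epsilon_0$ independent of $N$ and $d$. This proves (2), including for paths, cycles, and hypercubes.

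### B. Well-Conditioned Networks

On any graph, $\tau$ times the indicator of $\lfloor n/2\rfloor$ nodes belongs to $\mathcal L$. Hence $S_1\ge\tau/3$, and Corollary 1 applies with $\epsilon_0=1/(6\sqrt\chi)$. The ADMM is therefore optimal up to a constant on every family with bounded $\chi$, such as regular expanders.

### C. Trees

For $G=0$ and $\kappa>n$, the leading constant on a tree is explicit:

$$\tfrac12\Lambda_nS\le E_i\le\tfrac12\Lambda_1S+6\sigma D.$$

For the upper bound, one time-stamped message per edge determines $s_i-s_j$ to within $\tau/2$. On a tree these estimates define a vector $\hat s$ with $\hat s-s\in\mathcal L/2$. Thus $C_i\le S/2$, and (12) applies.

For the lower bound, assume $\Lambda_n>0$ and take $(\delta,w)$ attaining $S$ in (4). Use Lemma 2 with $q=\nu=1$, $b=M-nm$, $\xi=\zeta$, and $\theta=\sigma/(2\Lambda_n)$. The identity $m\Lambda_n^2=\zeta\Lambda_n+b\sigma^2/4$ gives $K=\Lambda_n$ and $b\theta^2\le m$. Together with $w_j^2\le n-1$, the latter verifies the hypothesis of Lemma 2. Lemma 1 then gives the bound.

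### D. Nonsmooth Costs

The experiments in [1] suggest that its guarantees, which are linear in the drifts, extend to nondifferentiable costs. Without a common clock the dependence is different. Fix the graph, $m$, $M$, and $G>0$, and let $\sigma\to0$ with $\zeta=O(\sigma)$. Theorem 1 shows that $E_i$ is of order $\sqrt{G\sigma S_1/m}$. No algorithm has worst-case error linear in the drifts, and by (19) the tuned ADMM attains the order $\sqrt\sigma$ in network error.

## VI. Conclusion

Under Assumptions 1 and 2 and for $p\ge2$, the minimax tracking error without a common clock is determined by mean distances and spread constants of the network. The condition number and the gradient drift measure how strongly the costs amplify an unobservable timing error. The dynamic ADMM attains the resulting limit in averaged error when $S_1$ is comparable to $h\sqrt\chi$. We do not know whether short messages suffice to attain (11) on every graph.

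## Appendix A: Proof of Lemma 3

Write $x_j=x^*(t_j)$ and $e_j=\hat x-x_j$. Choose $g_j\in\partial f_j^{t_j}(\hat x)$ with $\sum_jg_j=0$, and put $y_j=g_j-g_j^*(t_j)$. The vectors $g_j^*(\langle\mathbf t\rangle)$ also sum to zero, so

$$\|\langle y\rangle\|\le\frac1n\sum_j\zeta_j|t_j-\langle\mathbf t\rangle|\le\zeta\operatorname{sd}(\mathbf t). \tag{20}$$

Split $y_j=me_j+y_j'+y_j''$. Here $y_j'$ is the gradient difference of the convex function $F_j^{t_j}-\frac m2\|\cdot\|^2$, and $y_j''$ is the subgradient difference of $\psi_j^{t_j}$. Cocoercivity, monotonicity, and the Lipschitz bound give

$$\|y_j'\|^2\le(M-m)\,e_j^Ty_j',\qquad e_j^Ty_j''\ge0,\qquad\|y_j''\|\le2G. \tag{21}$$

*Part (a).* Here $y_j''=0$. Since $\langle e\rangle=e_j+(x_j-\langle x\rangle)$, completing the square with (21) gives
$$\langle e\rangle^Ty_j'\ge-\tfrac14(M-m)\|x_j-\langle x\rangle\|^2.$$
Also $\operatorname{sd}(x)^2=\frac1{2n^2}\sum_{j,l}\|x_j-x_l\|^2\le\sigma^2\operatorname{sd}(\mathbf t)^2$. Multiplying $m\langle e\rangle=\langle y\rangle-\langle y'\rangle$ by $\langle e\rangle^T$ yields
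$$m\|\langle e\rangle\|^2\le\zeta\operatorname{sd}(\mathbf t)\|\langle e\rangle\|+\tfrac14(M-m)\sigma^2\operatorname{sd}(\mathbf t)^2.$$
Solving this quadratic inequality proves (a).

*Part (b).* Let $e_0=\hat x-x^*(t_0)$, $r=\|e_0\|$, and $r_j=\sigma|t_j-t_0|$, so that $\|e_0-e_j\|\le r_j$. Completing the square as above gives $e_0^Ty_j'\ge-Mr_j^2/4$. Inequality (21) also implies $\|y_j'-Me_j/2\|\le M\|e_j\|/2$, whence
$$e_0^Ty_j'\ge\tfrac M2\big(e_0^Te_j-r\|e_j\|\big)\ge-Mrr_j.$$
Further, $e_0^Ty_j''\ge-2G\min\{r,r_j\}$ and $e_0^Te_j\ge r^2-rr_j$. Average $e_0^Ty_j$ over $j$, and use (20) and $\frac1n\sum_jr_j\le\sigma S_1$, to obtain

$$mr^2\le r(\zeta S+m\sigma S_1)+\frac Mn\sum_j\min\Big\{\frac{r_j^2}4,rr_j\Big\}+\frac{2G}n\sum_j\min\{r,r_j\}. \tag{22}$$

To bound the first sum we use [20, Cor. 16.4.1]. It states that for closed convex sets whose relative interiors meet, the support function of the intersection is the infimal convolution of the support functions, with the infimum attained. Applied to the three constraints on $w$ in (4), it gives a scalar $t'$ and vectors $\delta',\delta''$ with
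$$t_j=t'+\delta_j'+\delta_j'',\qquad\langle\delta'^2\rangle^{1/2}+\sqrt\kappa\,\langle|\delta''|\rangle\le S_\kappa.$$
Because $t_0$ is a median, $|t_0-t'|\le2\langle|\mathbf t-t'|\rangle\le2S_\kappa$. After absorbing $t'-t_0$ into $\delta'$, we have

$$t_j-t_0=\delta_j'+\delta_j'',\qquad\langle\delta'^2\rangle^{1/2}+\sqrt\kappa\,\langle|\delta''|\rangle\le3S_\kappa. \tag{23}$$

Since $r_j\le2\sigma\max\{|\delta_j'|,|\delta_j''|\}$, it follows that $\min\{r_j^2/4,rr_j\}\le\sigma^2\delta_j'^2+2r\sigma|\delta_j''|$.

The second sum vanishes if $\sigma=0$. Otherwise let $\delta\in\mathcal L$ be $\mathbf t-t_0$ clipped at $\pm r/\sigma$. The last term of (22) equals $2G\sigma\operatorname{mad}(\delta)$. If it exceeds $mr^2/2$, then
$$m\sigma\operatorname{osc}(\delta/16)^2\le\frac{mr^2}{64\sigma}\le G\operatorname{mad}(\delta/16),$$
so $\operatorname{mad}(\delta)\le16S_{\rm ns}$. In all cases this term is at most $mr^2/2+32m\rho^2$.

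Substituting both estimates in (22) gives
$$r^2\le r\big(2\zeta S/m+2\sigma S_1+4\kappa\sigma\langle|\delta''|\rangle\big)+2\kappa\sigma^2\langle\delta'^2\rangle+64\rho^2.$$
An inequality $r^2\le Ar+A'$ with $A,A'\ge0$ implies $r\le A+\sqrt{A'}$. Together with (23), this proves (b). ∎

## Appendix B: Proof of Theorem 1

*Upper bound.* Every $\eta$ time units, each agent samples its cost and sends its neighbors all the numbered samples that it knows. Agent $i$ outputs the minimizer of the sum of the latest samples it holds, one from each agent.

Let $t$ be large and let $t_j$ be the real time of the sample used for agent $j$. That sample traveled with everything $j$ knew at time $t_j$. For each neighbor $l$ of $j$, this includes a sample taken no earlier than $t_j-\tau_{jl}-\eta$. Hence $\mathbf t\in\lambda\mathcal L$ with $\lambda=1+\eta/\min\tau_{jl}$.

Scaling the delay bounds by $\lambda$ multiplies $S_\kappa$ and $S$ by $\lambda$, and $S_{\rm ns}$ by at most $\lambda$. Moreover, $t-t_i\le\eta$, and a median satisfies $|t_0-t_i|\le2\langle|\mathbf t-t_i|\rangle\le2\lambda\ell_i$. By Lemma 3(b) and (5), the error at time $t$ is at most
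$$\sigma\eta+\lambda\big(4\sigma\ell_i+12\sqrt\kappa\,\sigma S_\kappa+2\zeta S/m+8\rho\big).$$
Letting $\eta\to0$ proves the upper bound.

*Lower bounds.* Let $E$ stand for either $E_i$ or $\bar E$. For the costs (7) with $q=1$, the gap in Lemma 1 is
$$\Delta_i=[\sigma(\delta_i-\langle\delta\rangle);\ -K\langle\delta w\rangle;\ 0].$$

1) *Latency.* Take $b=\xi=0$. The choice $\delta_j=\ell(i,j)$ gives $\sigma\ell_i\le2E_i$. A vector $\delta$ attaining $S$ gives $\sigma S\le2\bar E$. By (5), $\sigma S_\kappa/\sqrt\kappa\le2E$.

2) *Gradient drift.* Take $b=0$, $\xi=\zeta$, and $(\delta,w)$ with $\langle w\rangle=0$, $\langle w^2\rangle=1$, and $\langle\delta w\rangle=S$. Then $K=\zeta/m$, so $\zeta S/m\le2E$.

3) *Conditioning.* Take $\xi=0$, $b=(M-m)/2$, $\theta=1/\sqrt\kappa$, and $(\delta,w)$ attaining $S_\kappa$. Lemma 2 applies because $\theta|w_j|\le1$. Since $b\theta^2\nu\le m/2$, we have $K\ge\sigma(\kappa-1)/(3\sqrt\kappa)$. Thus $(\sqrt\kappa-1/\sqrt\kappa)\sigma S_\kappa\le6E$. Adding the last inequality of step 1 gives $\sqrt\kappa\,\sigma S_\kappa\le8E$.

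4) *Nonsmoothness.* Suppose that $\rho>0$ and take a mean-zero $\delta$ attaining $S_{\rm ns}$. By (6), $\sigma|\delta_j|\le\sigma\operatorname{osc}(\delta)\le\rho$. Choose $w$ with $\langle w\rangle=0$, $|w_j|\le1$, and $\langle\delta w\rangle=S_{\rm ns}$. Put $v_j=[1;\sigma\delta_j/\rho;0]$, and let the cost of agent $j$ at reading $a$ be
$$\tfrac m2\|x-\sigma av_0\|^2+\tfrac G2\,|v_j^T(x-\sigma av_0)|.$$
The second term is $G$-Lipschitz. For $s=\pm\delta/2$, it vanishes for every agent at $x_\pm(t)=[\sigma t;\mp\rho/2;0]$. A subgradient at this point is therefore
$$g_j^*=\pm\tfrac m2[\sigma\delta_j;-\rho;0]\pm\tfrac G2w_jv_j.$$
These vectors are constant in time, and they sum to zero because $G\sigma S_{\rm ns}=m\rho^2$. Both problems are thus admissible, with solutions $x_\pm$. Lemma 1 gives $\rho\le2E$.

Steps 2–4 give $\Psi\le12E$. With step 1, we obtain $\sigma\ell_i+\Psi\le14E_i$. ∎

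## Appendix C: Proof of Theorem 2

*From synchronization to tracking.* Run a synchronization protocol and, in parallel, flood the cost histories with period $\min\tau_{jl}$. At a large time $t$, agent $i$ holds all costs observed up to time $t-2D$.

The agent projects its estimate $\hat s$ onto $\mathcal L$ in the seminorm $\operatorname{sd}$. The set $\mathcal L$ is closed, convex, and invariant under adding constants, so this does not increase $\operatorname{sd}(\hat s-s)$. At reading $a$, the agent selects the cost that each agent $j$ observed at $j$'s reading $a+\hat s_i-\hat s_j-4D$, and minimizes the sum. The real times of these observations are
$$t_j=t-4D+(s_j-s_i)-(\hat s_j-\hat s_i)\in[t-6D,\,t-2D].$$
They are all available, and $\operatorname{sd}(\mathbf t)=\operatorname{sd}(\hat s-s)$. By Lemma 3(a), the error is at most $\Lambda_1\operatorname{sd}(\hat s-s)+6\sigma D$. Minkowski's inequality and the infimum over protocols give (12).

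*From tracking to synchronization.* Assume $\sigma>0$. Let the rows of $W\in\mathbb R^{(n-1)\times n}$ form an orthogonal basis of the mean-zero vectors, each of norm $\sqrt n$. Its columns $w_j$ satisfy $\langle w\rangle=0$, $\langle ww^T\rangle=I$, and $\|w_j\|^2=n-1$. Also, $\|W\delta\|/n=\operatorname{sd}(\delta)$ for every $\delta$.

Apply Lemma 2 with $q=n-1$, $\xi=0$, $b=M-nm$, and $\theta^2=m/b$. Then $b(1+\theta^2\|w_j\|^2)=M-m$ and $K=\frac\sigma2\sqrt{\kappa-n}$.

Each agent can generate the costs (7) from its own clock and feed them to any tracking algorithm. Let $x'$ consist of coordinates $2,\dots,n$ of agent $i$'s estimate, and set $\hat s=-W^Tx'/K$. Since $WW^T=nI$, equation (8) gives
$$K\operatorname{sd}(\hat s-s)=\|x'+KWs/n\|\le\|\hat x_i(a)-x^*(a+s_i)\|.$$
Hence $KC_i(\mathcal T)\le E_i(\mathcal T)$. The limit (13) follows because both $K/\sqrt\kappa$ and $\Lambda_1/\sqrt\kappa$ tend to $\sigma/2$. ∎

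## Appendix D: Proof of Lemma 4

Put $P=\sqrt\Gamma\|e\|$, $Q=\sqrt\Gamma\|y\|/Z$, and $J=\|u^+-u\|$. Multiplying the last equation of (15) by $e^T/c$ gives $(u^+)^T(u^+-u)=-y^Te/c$. By (16) and $c\Gamma=Z\sqrt\chi$,

$$\|u^+\|^2-\|u\|^2=-J^2-\frac2cy^Te\le-J^2-2\mu(P^2+Q^2-n\Gamma\varepsilon^2). \tag{24}$$

Next let $v=B^\dagger\alpha^+$, so that $Bv=\alpha^+$ and $\|v\|\le\|\alpha^+\|/\sqrt\gamma$. Multiplying the same equation by $v^T/c$ gives
$$(z^+-z)^TUv\le-\|\alpha^+\|^2+Q\|\alpha^+\|\le-\tfrac12\|\alpha^+\|^2+\tfrac12Q^2.$$
The matrix $B^\dagger B$ is an orthogonal projection, $\|z^+\|\le P$, and $\|z\|\le P+J$. For $X(u)=z^TUB^\dagger\alpha$ we therefore have

$$\begin{aligned}X(u^+)-X(u)&=(z^+-z)^TUv+z^TUB^\dagger Be\\&\le-\tfrac12\|\alpha^+\|^2+\tfrac12Q^2+(P+J)P\\&\le-\tfrac12\|u^+\|^2+\tfrac12Q^2+2P^2+\tfrac12J^2.\end{aligned} \tag{25}$$

Add $\mu/2$ times (25) to (24) and discard the nonpositive terms in $J$ and $Q$. This gives
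$$V(u^+)-V(u)\le-\mu P^2-\tfrac\mu4\|u^+\|^2+2\mu n\Gamma\varepsilon^2.$$
Since $\|u^+\|^2/4\ge V(u^+)/5$, inequality (17) follows. ∎

## Appendix E: Proof of Theorem 3

Stack the iterates in $x(k)$ and put $\alpha(k)=\sum_{l\le k}Bx(l)$, so that $\phi(k)=cB^T\alpha(k)$. The matrix $B^TB+U^TU$ is twice the degree matrix. Algorithm 1 therefore reads

$$g(k)+cB^T\alpha(k)+cU^TU[x(k)-x(k-1)]=0,\qquad g_i(k)\in\partial f_i^{t_i(k)}(x_i(k)). \tag{26}$$

Define the reference values
$$x_i^\circ(k)=x^*(t_i(k)),\qquad g_i^\circ(k)=g_i^*(t_i(k)),\qquad\alpha^\circ(k)=-c^{-1}(B^T)^\dagger g^\circ(k).$$
Because the sampling times differ, the $x_i^\circ$ need not agree and the $g_i^\circ$ need not sum to zero. However, $\operatorname{sd}(s)^2\le|\mathcal E|h^2/(n\gamma)\le R^2/4$. The argument for (20) then gives $\|\langle g^\circ(k)\rangle\|\le\beta:=\zeta R/2$.

Set $e(k)=x(k)-x^\circ(k)$ and $y_i(k)=g_i(k)-g_i^\circ(k)+\langle g^\circ(k)\rangle$. Further set
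$$u(k)=\big[Ue(k);\ \alpha(k)-\alpha^\circ(k)\big],$$
$$\pi(k)=\big[-U(x^\circ(k)-x^\circ(k-1));\ Bx^\circ(k)-\alpha^\circ(k)+\alpha^\circ(k-1)\big].$$
The $i$th block of $cB^T\alpha^\circ$ is $\langle g^\circ\rangle-g_i^\circ$. Hence (26) and the update of $\alpha$ give (15) with $u=u(k-1)+\pi(k)$ and $u^+=u(k)$. The second block of $u$ lies in the range of $B$.

By Assumption 2 and $|\mathcal E|\le n\Gamma/4$,
$$\|U(x^\circ(k)-x^\circ(k-1))\|\le\sqrt{n\Gamma}\,h\sigma,\qquad\|Bx^\circ(k)\|\le\tfrac12\sqrt{n\Gamma}\,h\sigma,$$
$$\|\alpha^\circ(k)-\alpha^\circ(k-1)\|\le\frac{\sqrt n\,h\zeta}{c\sqrt\gamma}=\frac{\sqrt{n\Gamma}\,h\zeta}Z.$$
Thus $\|\pi(k)\|\le\sqrt{n\Gamma}\,\omega$, where $\omega=h(\frac{\sqrt5}2\sigma+\zeta/Z)$.

We now verify (16). Let $y'$ be the part of $y$ due to the smooth functions $F_i$. Strong convexity and cocoercivity give $e^Ty'\ge\frac12(m\|e\|^2+\|y'\|^2/M)$. The remainder satisfies
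$$e^T(y-y')\ge-\sqrt n\,\beta\|e\|\ge-\frac m4\|e\|^2-\frac{n\beta^2}m,\qquad\|y-y'\|\le\sqrt n\,(2G+\beta).$$
Using $\|y'\|^2\ge\frac12\|y\|^2-\|y-y'\|^2$ and $1/M\ge m/Z^2$, we obtain (16) with
$$\varepsilon^2=\frac{4\beta^2}{m^2}+\frac{2(2G+\beta)^2}{Z^2}.$$

Since $V$ is a positive definite quadratic form and $\mu\le1/4$, Young's inequality gives
$$V(u(k-1)+\pi(k))\le(1+\mu/5)V(u(k-1))+\frac6\mu\|\pi(k)\|^2.$$
Insert this in (17) and sum over $k$. The terms in $V$ telescope, and we find
$$\limsup_{N\to\infty}\Big(\frac1{nN}\sum_{k=1}^N\|e(k)\|^2\Big)^{1/2}\le\frac{\sqrt6\,\omega}\mu+\sqrt2\,\varepsilon\le R\,\frac{11Z\sigma+13\zeta}m+\frac{4G}Z,$$
where the last step uses $Z\ge m$. Holding each estimate for one period adds at most $\sigma h\le RZ\sigma/m$. This proves (18), and substituting the stated value of $Z$ gives (19). ∎
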